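# Approximate Group Codes for Classical and Classical-Quantum Channels: Rate Versus Doubling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a memoryless classical or classical-quantum channel whose input alphabet is a finite Abelian group $G$. We ask how far the group capacity $C_G$ can be exceeded by codes that are only approximately closed under the group operation. Let $C(\delta)$ be the best rate of codes with entropic doubling at most $\delta$ per letter. First, suppose that the output states are linearly independent and satisfy two further conditions, both automatic when $|G|$ is prime. We determine $C(\delta)$ in single-letter form for all sufficiently small $\delta$, which gives $C(\delta)=C_G+\sqrt{2V\delta}+O(\delta)$ with an explicit $V$. The formula holds for every $\delta$ in a neighborhood of each such channel whose optimal input is uniform. Second, for covariant channels over groups of exponent dividing four, we show that $C(\delta)=\min\{C,C_G+2\delta\}$, where $C$ is the unconstrained capacity. Third, for every $G$ and every channel, we show that $C(\delta)\le C_G+O(\delta^{1/3})$.

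## I. Introduction

Group codes need not achieve the capacity of a channel [2]. Their performance was studied for symmetric channels in [3] and for general classical channels in [4]. Pang, Pradhan and Mahdavifar [1] treated classical-quantum (CQ) channels, in both the one-shot and asymptotic regimes. They point out two sources of loss. Each letter of a group code is uniform on a coset, and the subgroups of the message group impose additional rate constraints.

These losses are accepted in network problems because the sum of two independent codewords of a group code has no more entropy than one codeword [5], [6]. Several constructions give up part of this property to regain rate. They include nested coset codes [6], [7], quasi-linear codes [8] and quasi-group codes [9]. The last two were designed to fill the range between group codes and unstructured codes. Typical integer sumsets of random linear codes were computed in [10]. These works evaluate particular ensembles. We know of no converse showing that any of them gives up as little structure as possible.

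In this work we ask for the optimal exchange rate: *how much rate can be gained over the group capacity for a given increase in the entropy of sums and differences of codewords?* The answer is different for the two sources of loss.

- Removing the uniform-input restriction gains $\sqrt{2V\delta}+O(\delta)$ for small doubling $\delta$, and shaped coset codes are exactly optimal (Theorem 1). This is proved for the *admissible* channels of Definition 2, which include all binary-input channels with two distinct outputs.
- Relaxing the subgroup constraints gains exactly two units of rate per unit of doubling until capacity is reached. This is proved for covariant channels over groups of exponent dividing four (Theorem 3).
- For every finite Abelian group and every channel, vanishing doubling gains nothing (Theorem 4).

The first result also determines a curve on the boundary of the capacity region of a three-user interference channel (Example 4). We do not determine the whole function $C(\delta)$ for every channel. Examples 2 and 3 show that the formula of Theorem 1 can fail for large $\delta$, and can fail without linear independence.

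The main new technical element is a tensorization theorem for Holevo information penalized by doubling (Theorem 2). We attach to each coordinate a weak observation that makes a letter and a sum of letters conditionally independent. Such auxiliary variables go back to Ozarow's converse [11]; see also [12]. Here the observations are simulated from the channel outputs, so the correlation between them is paid for by a loss of rate. We also use the fibring inequality for entropic doubling [13]. Theorem 4 relies on the polynomial Freiman–Ruzsa theorem [14], which was applied to a different coding question in [15].

Section II formulates the problem. Sections III and IV treat the two sources of loss, Section V treats arbitrary groups, and Section VI gives examples.

## II. Preliminaries

### A. Channel Model

Let $G$ be a finite Abelian group of order $q\ge2$, with uniform distribution $U$. Logarithms are natural, and $\|\cdot\|$ is the $\ell_1$ or trace norm. A channel $\mathcal N=\{\rho_x\}_{x\in G}$ is a family of states on a finite-dimensional system $B$. Classical channels are the commuting case.

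Write $\rho_P=\sum_xP(x)\rho_x$, let $I(P)=I(X;B)$ for $X\sim P$, and let $C=\max_PI(P)$. Put
$$D_x=D(\rho_x\|\rho_U)\in[0,\log q],\qquad V=\frac1q\sum_x\big(D_x-I(U)\big)^2 .$$
Then
$$I(P)=I(U)+\sum_x(P-U)(x)D_x-D(\rho_P\|\rho_U).\tag{1}$$

For $K\le G$, let $[x]_K$ be the coset of $x$, and let $I_K=I(X;B\mid[X]_K)$ with $X$ uniform. This quantity is nondecreasing in $K$. A subgroup is *fully invariant* if every endomorphism maps it into itself. The channel is *covariant* if there are unitaries $W_g$ with $\rho_{x+g}=W_g\rho_xW_g^\dagger$ for all $x,g$. In that case $C=I_G$.

### B. Doubling and Definition of Achievability

For independent $X,X'$ in a finite Abelian group, define
$$\Delta(X,X')=\tfrac12\big[H(X+X')+H(X-X')-H(X)-H(X')\big].$$
Equivalently,
$$\Delta(X,X')=\tfrac14\sum_{\pm}\big[I(X;X\pm X')+I(X';X\pm X')\big].\tag{2}$$
When $X'$ is an independent copy of $X$, we write $\Delta(X)$ and call it the *doubling* of $X$. We use the same notation for distributions.

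By (2), $\Delta(P,P')=0$ exactly when each distribution is invariant under differences of points in the support of the other. This means that both are uniform on cosets of one subgroup.

**Definition 1.** A code consists of $\Omega$ words in $G^n$ and a decoding measurement. Let $X$ be the codeword of a uniform message. The pair $(R,\delta)$ is *achievable* if there are codes with vanishing average error, $\liminf\frac1n\log\Omega\ge R$ and $\limsup\frac1n\Delta(X)\le\delta$. Let $C(\delta)$ be the supremum of such $R$.

The *group capacity* $C_G$ is the supremum of the rates achieved by cosets of subgroups of $G^n$. Clearly $C_G\le C(\delta)\le C$. For codes with vanishing error, Fano's inequality gives
$$H(X|B^n)=o(n),\qquad \log\Omega\le I(X;B^n)+o(n)\le H(X)+o(n).\tag{3}$$

### C. Two Known Results

The first is the direct part of [1, Theorem 8], with $\eta=0$ and a fixed message group. For classical channels it is in [4].

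**Proposition 1.** Consider a channel with input group $\Gamma$, and let $J=\bigoplus_{p,s}\mathbb Z_{p^s}^{k_{p,s}}\neq0$ be isomorphic to a subgroup of $\Gamma$. For integers $0\le\theta_{p,s}\le s$, put $J_\theta=\bigoplus p^{\theta_{p,s}}\mathbb Z_{p^s}^{k_{p,s}}$. Let $\Gamma_\theta$ be generated by the images of $J_\theta$ under all homomorphisms $J\to\Gamma$. Then the group capacity is at least
$$\log|J|\cdot\min_{\theta:J_\theta\ne0}\frac{I_{\Gamma_\theta}}{\log|J_\theta|}.$$

For independent $X,Y$, the Ruzsa distance is $d[X;Y]=H(X-Y)-\frac12H(X)-\frac12H(Y)$.

**Proposition 2** ([14, Theorem 1.3]). If $X$ takes values in a finite Abelian group of exponent $m$, there is a subgroup $L$ with $d[X;U_L]=O(m^3)\,d[X;X']$. Here $U_L$ is uniform on $L$, and $X'$ is an independent copy of $X$.

## III. Relaxing the Uniform Input

**Definition 2.** A channel is *admissible* if:

- **(A1)** the states $\rho_x$ are linearly independent;
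- **(A2)** $I(U)>I(P)$ whenever $P$ is uniform on a coset of a proper subgroup;
- **(A3)** $I_K>\frac{\log|K|}{\log q}I_G$ for every fully invariant subgroup $K\notin\{0,G\}$.

If $q$ is prime, (A1) implies the other two conditions.

**Theorem 1.** Let $\mathcal N$ be admissible. Then $C_G=I(U)$, and the following hold.

(a) There is $\delta_0>0$ such that, for $0\le\delta\le\delta_0$,
$$C(\delta)=\max\{I(P):\Delta(P)\le\delta\}.\tag{4}$$
In particular, $C(\delta)=C_G+\sqrt{2V\delta}+O(\delta)$.

(b) If $U$ achieves the capacity of $\mathcal N$, then every channel sufficiently close to $\mathcal N$, with the same output space, satisfies (4) for all $\delta\ge0$. For such a channel, the least $\delta$ with $C(\delta)=C$ is $\Delta(P^*)$, where $P^*$ is its optimal input.

**Remark 1.** The converse covers all codes, with no assumption on how they are constructed. It uses only (A1) and (A2).

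### A. Achievability

We use shaped coset codes, as in [6], [7].

**Lemma 1.** Under (A3), the pair $(I(P),\Delta(P))$ is achievable for every $P$ in a neighborhood of $U$. One neighborhood works for all channels sufficiently close to $\mathcal N$.

**Proof.** Assume $I(P)>0$. Consider the channel that, on input $t\in G$, draws $X\sim P$ and outputs $t-X$ together with $\rho_X$. For $P=U$, this is $\mathcal N$ with a uniform shift known to the receiver, so it satisfies (A3). By continuity, it satisfies (A3) for all nearby $(P,\mathcal N)$.

Apply Proposition 1 with $J=\Gamma=G$. Each $\Gamma_\theta$ is fully invariant and contains $J_\theta$. Hence group codes achieve the uniform-input information of this channel, which is $\log q-\bar h$, where $\bar h=H(P)-I(P)$.

Fix a small $\eta>0$. We obtain subgroups $L\le G^n$ of index at most $e^{n(\bar h+\eta)}$ such that $X\sim P^n$ can be decoded from $B^n$ and $S=[X]_L$ with vanishing error. Indeed, given $S$, the receiver can simulate the classical output of the auxiliary channel by drawing uniformly from a known coset.

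Fano's inequality gives $H(S)\ge n\bar h-o(n)$. For an independent copy $(X',S')$, it follows that
$$H(X\pm X'|S,S')\le H(X\pm X')-H(S\pm S')\le H(X\pm X')-n\bar h+o(n).\tag{5}$$
With probability tending to one, $P^n(X)\le e^{-n(H(P)-\eta)}$ and the coset $S$ has probability at least $e^{-n(\bar h+2\eta)}$. On this event, $P^n(X|S)\le e^{-n(I(P)-3\eta)}$.

Fix $N$ and draw independent copies $S_1,\dots,S_N$ of $S$. For each $j$, draw a list of $\lceil e^{n(I(P)-4\eta)}\rceil$ independent words from $P^n(\cdot|S_j)$. Give each word a prefix of length $o(n)$ from which $j$ can be decoded with vanishing error. These words form the code. The transmitted word is repeated within its list with vanishing probability, so the expected decoding error vanishes.

Two independent codewords come from the same list with probability $1/N$. For distinct lists, concavity of entropy bounds the expected entropy of their sum or difference by (5). Thus the average of these two entropies, for the whole code, has expectation at most
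$$n\big[I(P)+\Delta(P)+N^{-1}\log q\big]+o(n).\tag{6}$$
Some realization satisfies both this bound and the vanishing error condition. By (3), its doubling is at most $n[\Delta(P)+4\eta+N^{-1}\log q]+o(n)$. Let $\eta\to0$ and $N\to\infty$. ∎

### B. Converse

By (A1), there is $\sigma>0$ with $\|\sum_xc_x\rho_x\|\ge\sigma\sum_x|c_x|$ for all real $c_x$. Put $\kappa=\sigma^2/2$. Pinsker's inequality gives
$$D(\rho_P\|\rho_Q)\ge\kappa\|P-Q\|^2.\tag{7}$$

For distributions $P,P'$ on $G$, define
$$\beta=\max\{\|P-U\|,\|P'-U\|\},\qquad g=I(P)+I(P')-2I(U).$$
By (1), $g\le2\beta\log q$. Since $P*P'-U=(P-U)*(P'-U)$, and likewise for differences,
$$\Delta(P,P')=\tfrac12\big[D(P\|U)+D(P'\|U)\big]+O(\beta^4).\tag{8}$$
The function $\Delta$ is smooth near $(U,U)$. Therefore, on a ball whose radius depends only on $q$, it is convex and satisfies $\Delta\ge\beta^2/8$. The radius $\beta_0$ below is always taken inside this ball.

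For $\lambda\ge0$ and independent $X,X'\in G^n$, sent through independent copies of the channel, let
$$F(X,X')=I(X;B^n)+I(X';B'^n)-2\lambda\Delta(X,X').$$
Let $F_n$ be the maximum of $F$ over all such pairs.

**Theorem 2.** Assume (A1). There is $\beta_0=\beta_0(q,\sigma)>0$ with the following property. Suppose that all pairs of distributions on $G$ satisfy
$$g\ge0\ \text{ and }\ \lambda\Delta(P,P')\le\log q\quad\Longrightarrow\quad\beta\le\beta_0.\tag{9}$$
Then $F_n=nF_1$ for every $n$.

We first fix a measurement. By Hahn–Banach, there are Hermitian operators $E_y$ with operator norm at most $1/\sigma$ and $\operatorname{tr}E_y\rho_x=\mathbb 1_{\{x=y\}}$. Let $Y=(y,u)$ be the outcome of the measurement
$$\big\{(\mathbb 1+u\sigma E_y)/(2q):y\in G,\ u=\pm1\big\}.\tag{10}$$
The following lemma is proved in Appendix A.

**Lemma 2.** There are $\beta_0,c>0$, depending only on $q$ and $\sigma$, such that the following holds. Let $X\sim P$ and $X'\sim P'$ be independent letters with $0<\beta\le\beta_0$. Fix a sign and put $Z=X\pm X'$. There is a channel $T$ from $(X,X')$ to a finite variable $A$ such that:

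(i) $I(X;Z|A)=0$.

(ii) $T$ can be realized by classical processing of the outcomes $Y,Y'$ of (10) on $\rho_X,\rho_{X'}$.

(iii) If $\mu,\mu'$ are independent random distributions with means $P,P'$, and $v=\mathbb E\|\mu-P\|^2+\mathbb E\|\mu'-P'\|^2$, then
$$\mathbb E\,D\big(T(\mu\otimes\mu')\,\big\|\,T(P\otimes P')\big)\le c\,(\beta^{3/2}v+\beta^{1/2}v^2).$$

**Proof of Theorem 2.** Product distributions give $F_n\ge nF_1$. Also $F_1\ge F(U,U)=2I(U)\ge0$. We prove the reverse inequality by induction on $n$. Let $P_i,P_i'$ be the laws of $X_i,X_i'$, and let $\beta_i,g_i,\Delta_i$ be the associated quantities.

**Step 1: Coordinates with large doubling.** Write $X_{-i}$ for the other coordinates. We have
$$H(X\pm X')\ge H(X_i\pm X_i')+H(X_{-i}\pm X'_{-i}\mid X_i,X_i'),$$
$$I(X;B^n)\le\log q+I(X_{-i};B_{-i}\mid X_i).$$
Given $(X_i,X_i')$, the remaining words are still independent. Hence
$$F(X,X')\le2\log q-2\lambda\Delta_i+F_{n-1}.$$
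If $\lambda\Delta_i>\log q$ for some $i$, the induction is complete. So assume $\lambda\Delta_i\le\log q$ for all $i$.

**Step 2: The rate.** Apply (10) to every output. Let $\mu_i$ be the conditional law of $X_i$ given $Y^{i-1}$, and define $\mu_i'$ similarly. These are independent and have means $P_i,P_i'$. Let $v_i$ be the quantity in Lemma 2(iii).

Data processing gives $H(B_i|B^{i-1})\le H(B_i|Y^{i-1})$. Therefore
$$I(X;B^n)\le\sum_i\mathbb E\,I(\mu_i)=\sum_i\big[I(P_i)-\mathbb E\,D(\rho_{\mu_i}\|\rho_{P_i})\big].$$
Using (7) for both words,
$$I(X;B^n)+I(X';B'^n)\le\sum_i\big[2I(U)+g_i-\kappa v_i\big].\tag{11}$$
Call $i$ *active* if $g_i>\kappa v_i$. For active $i$, condition (9) gives $0<\beta_i\le\beta_0$. Moreover $v_i\le2\kappa^{-1}\beta_i\log q$.

**Step 3: The doubling.** Fix a sign and put $Z=X\pm X'$. For each active $i$, generate the variable $A_i$ of Lemma 2 from $(Y_i,Y_i')$, using independent randomness. Let $A$ be the collection of these variables. Then
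$$I(X;Z)\ge I(X;Z)-I(X;Z|A)=H(A)-H(A|X)-H(A|Z)+H(A|X,Z).$$
With all sums taken over active $i$, the four terms satisfy
$$H(A)\ge\sum_i\big[H(A_i)-I(A_i;Y^{i-1},Y'^{i-1})\big],\qquad H(A|X,Z)=\sum_iH(A_i|X_i,Z_i),$$
$$H(A|X)\le\sum_iH(A_i|X_i),\qquad H(A|Z)\le\sum_iH(A_i|Z_i).$$
By Lemma 2(i), it follows that
$$I(X;Z)\ge\sum_{i\text{ active}}\big[I(X_i;Z_i)-I(A_i;Y^{i-1},Y'^{i-1})\big].$$

Given the past outcomes, $A_i$ has law $T_i(\mu_i\otimes\mu_i')$. Lemma 2(iii) and the bound on $v_i$ show that the subtracted term is at most $c'\beta_i^{3/2}v_i$, where $c'=c'(q,\sigma)$. Repeat the argument for both signs and with the two words exchanged. By (2),
$$\Delta(X,X')\ge\sum_{i\text{ active}}\big[\Delta_i-c'\beta_i^{3/2}v_i\big].\tag{12}$$

**Step 4: Combining the bounds.** By (11) and (12), an inactive coordinate contributes at most $2I(U)\le F_1$ to $F(X,X')$. An active coordinate contributes at most
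$$2I(U)+g_i-\kappa v_i-2\lambda\Delta_i+2\lambda c'\beta_i^{3/2}v_i.$$
This is affine in $v_i\in[0,g_i/\kappa]$, so it suffices to check the endpoints. At $v_i=0$ it equals $F(P_i,P_i')\le F_1$. At $v_i=g_i/\kappa$ it is at most
$$2I(U)-2\lambda\big(\tfrac18\beta_i^2-2c'\kappa^{-1}\beta_i^{5/2}\log q\big).$$
This is at most $2I(U)\le F_1$ once $\beta_0$ is small enough in terms of $q$ and $\sigma$. ∎

### C. Proof of Theorem 1

The compact sets $\{g\ge0,\ \lambda\Delta\le\log q\}$ decrease as $\lambda$ grows. By (A2), their intersection is $\{(U,U)\}$. Choose $\lambda_0$ so that, for $\lambda\ge\lambda_0$, they lie within both the radius $\beta_0$ and the neighborhood of Lemma 1.

A single-letter maximizer of $F$ satisfies $0\le2\lambda\Delta\le g\le2\log q$, so it belongs to this set. On the ball of radius $\beta_0$, the function $F$ is strictly concave and symmetric. The maximizer is therefore a unique pair $(P_\lambda,P_\lambda)$. It depends continuously on $\lambda$, and $P_\lambda\to U$ as $\lambda\to\infty$.

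Theorem 2 and (3) give
$$C(\delta)\le I(P_\lambda)+\lambda\big(\delta-\Delta(P_\lambda)\big).\tag{13}$$
The right side of (4) obeys the same bound, by the definition of $P_\lambda$. Together with Lemma 1, this proves (4) at $\delta=\Delta(P_\lambda)$.

Letting $\lambda\to\infty$ in (13) gives $C(0)\le I(U)$. Proposition 1 with $J=G$ and (A3) give $C_G\ge I(U)$. Hence $C_G=C(0)=I(U)$, and (4) holds at zero.

If $V=0$, then $U$ is optimal by (1), and (4) holds for every $\delta$. If $V>0$, then $I$ has nonzero gradient at $U$ while $\Delta$ does not, so $P_\lambda\ne U$. The values $\Delta(P_\lambda)$ then cover an interval $(0,\delta_0]$.

Near $U$ we have $\Delta(P)=\frac q2\|P-U\|_2^2+O(\beta^3)$, and the last term in (1) is $O(\beta^2)$. Maximizing the linear term by Cauchy–Schwarz gives the expansion in (a).

For (b), $U$ is the unique maximizer of $I$ for $\mathcal N$, by (1) and (7). Sufficiently close channels are admissible and share a value of $\sigma$. By compactness, their sets $\{g\ge0\}$ lie in any prescribed neighborhood of $(U,U)$. We may therefore take $\lambda_0=0$. The values $\Delta(P_\lambda)$ now cover $(0,\Delta(P^*)]$, and for larger $\delta$ both sides of (4) equal $C$. Uniqueness of $P^*$ gives the last assertion. ∎

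## IV. Relaxing the Subgroup Constraints

For a covariant channel the uniform input is optimal, so only the subgroup constraints cause a loss. Let $G[2]=\{x:2x=0\}$.

**Theorem 3.** If $4G=0$ and the channel is covariant, then for every $\delta\ge0$,
$$C(\delta)=\min\{I_G,\ I_{2G}+I_{G[2]}+2\delta\}=\min\{C,\ C_G+2\delta\}.$$

**Remark 2.** The codes below are of the quasi-group type introduced in [9]. The theorem shows that they are optimal, and that capacity is reached at doubling exactly $(C-C_G)/2$.

### A. Achievability

Put
$$R_1=\min\{I_G-I_{G[2]},\ I_{2G}+2\delta\},\qquad R_2=I_{G[2]}-I_{2G},\qquad R_3=I_{2G},$$
and let $k_j=\lfloor(1-\eta)nR_j/\log2\rfloor$. Encode bit strings $u,v,w$ of lengths $k_1,k_2,k_3$ as
$$x=b+\sum_j(u_j+2w_j)a_j+\sum_jv_ja_j',$$
where missing bits are zero. The vectors $b,a_j$ are uniform on $G^n$, the vectors $a_j'$ are uniform on $G[2]^n$, and all are independent.

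Decode $u$ modulo $G[2]^n$, then $v$ modulo $2G^n$, and then $w$. At each stage, the candidate cosets are pairwise independent and uniform within the coset already decoded. The remaining part of $b$ averages the output over the next subgroup. The three stages thus see memoryless channels with informations $I_G-I_{G[2]}$, $I_{G[2]}-I_{2G}$ and $I_{2G}$.

Random coding requires only pairwise independence [16], so each stage has vanishing expected error. By gentle measurement [17], so does the successive decoder.

The codeword is an affine function of $((u_j+2w_j)_j,v)$. Every component of this vector is uniform on a subgroup, except for $(k_1-k_3)^+$ components that are uniform on $\{0,1\}\subset\mathbb Z_4$. The sum or difference of two such components has entropy $\frac32\log2$. Consequently,
$$H(X\pm X')\le\log\Omega+\tfrac12(k_1-k_3)^+\log2.$$
By (3), the doubling is at most $n\delta+o(n)$. Letting $\eta\to0$ achieves $R_1+R_2+R_3$. At $\delta=0$ the code is a shifted group code.

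### B. Converse

Let $\Gamma=G^n$. The variables $X+X'$ and $X-X'$ lie in the same coset of $2\Gamma$, and together they determine $2X'$. Submodularity of entropy gives
$$
\begin{aligned}
H(X+X')+H(X-X')&\ge H([X+X']_{2\Gamma})+H(X+X',2X')\\
&\ge H([X]_{2\Gamma})+H(2X)+H(X).
\end{aligned}
$$
The last step uses $H(X+X'|2X')\ge H(X+X'|X')=H(X)$. Since $2X$ and $[X]_{\Gamma[2]}$ determine each other, this rearranges to
$$H(X)\le H(X|[X]_{2\Gamma})+H(X|[X]_{\Gamma[2]})+2\Delta(X).\tag{14}$$

For $K\le G$, let $\ell_K(x)=D(\rho_x\|\rho_{x+K})\in[0,\log q]$, where $\rho_{x+K}$ is the average state on the coset. Let $K\le G^n$ have coordinate projections $K_i$. The state $\bigotimes_i\rho_{X_i+K_i}$ depends only on $[X]_K$. Using it as a reference state, (3) gives, uniformly in $K$,
$$H(X|[X]_K)\le I(X;B^n|[X]_K)+o(n)\le\sum_i\mathbb E\,\ell_{K_i}(X_i)+o(n).\tag{15}$$

This holds for every channel. For a covariant channel, $\ell_{K_i}$ is the constant $I_{K_i}$. Substituting into (14) gives $C(\delta)\le I_{2G}+I_{G[2]}+2\delta$. Together with $C(\delta)\le I_G$, this proves Theorem 3. ∎

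## V. Arbitrary Groups and Channels

**Theorem 4.** For every finite Abelian group $G$ there is a constant $c$ such that, for every channel and every $\delta\ge0$,
$$C_G\le C(\delta)\le C_G+c\,\delta^{1/3}.$$
For covariant channels, $\delta^{1/3}$ can be replaced by $\delta$.

The proof is given in Appendix B.

**Remark 3.** In particular, codes with doubling $o(n)$ cannot exceed the group capacity. Theorem 3 shows that the linear order is optimal for covariant channels. Theorem 1 shows that the general exponent cannot exceed $1/2$. We do not know whether $1/3$ can be improved to $1/2$.

## VI. Examples

**Example 1 (binary inputs).** Every channel with $\rho_0\ne\rho_1$ is admissible. With $h_b$ the binary entropy, for small $\delta$,
$$C(\delta)=\max\big\{I(p):h_b(2p(1-p))-h_b(p)\le\delta\big\}=C_G+|D_0-D_1|\sqrt{\delta/2}+O(\delta).$$

**Example 2 (large doubling).** Take the Z-channel that delivers a $1$ with probability $\epsilon$ and always delivers a $0$. As $\epsilon\to0$, its capacity tends to zero and $P^*(1)\to1/e$. Thus $\Delta(P^*)>C$ for small $\epsilon$. Every code has $\Delta(X)\le\log\Omega$, so $C(\delta)=C$ already at $\delta=C$. Formula (4) fails at this point.

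**Example 3 (linearly dependent outputs).** On $\mathbb Z_5$, let $W(y|x)=\frac12(1+y\cos(2\pi x/5))$ for $y=\pm1$. Here $2V\approx0.117$.

Consider the two-letter channel with input $(x,2x)$. Its two outputs are independent when $x$ is uniform. Its uniform-input information is therefore $2I(U)$, and its variance is $V'=\operatorname{Var}(D_x+D_{2x})\approx0.147$. The map $x\mapsto(x,2x)$ preserves doubling, so Lemma 1 gives
$$C(\delta)\ge I(U)+\sqrt{V'\delta}+O(\delta).$$
This exceeds the right side of (4) for small $\delta>0$. Hence (A1) cannot be omitted.

**Example 4 (an interference channel).** Three senders have inputs in $G$. Receiver 1 observes $X_1+X_2+X_3$, while receivers 2 and 3 observe $\rho_{X_2}$ and $\rho_{X_3}$. Channels of this type are studied in [6], [7].

Suppose that $\mathcal N$ is admissible and $V>0$. Then there is $R_0>C_G$ such that, for $C_G<R\le R_0$, the supremum of $R_1$ with $(R_1,R,R)$ achievable is
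$$\log q-R-\min\{H(P*P)-H(P):I(P)\ge R\}.\tag{16}$$

To prove this, note that every argument in Section III applies, using only the plus sign, to
$$\Delta^+(X,X')=H(X+X')-\tfrac12H(X)-\tfrac12H(X').$$
The corresponding values $R=I(P_\lambda)$ cover an interval $(C_G,R_0]$, and $P_\lambda$ attains the minimum in (16). Theorem 2 and (3) give
$$H(X_2+X_3)\ge n\big[R+\Delta^+(P_\lambda)\big]-o(n).$$
Fano's inequality gives $nR_1\le n\log q-H(X_2+X_3)+o(n)$, which proves the converse.

For achievability, senders 2 and 3 use the code of Lemma 1 on $N_n$ independent blocks. Let $N_n\to\infty$ slowly enough that their error still vanishes. Receiver 1 sees additive noise whose entropy per block is bounded by the plus-sign version of (6). The self-information of each noise block has second moment $O(n^2)$. Chebyshev's inequality and random coding therefore achieve (16).

**Example 5 (the one-shot regime).** Small doubling does not force group-code performance in one shot. Let $G=\mathbb Z_2^m$, and let $\mathcal S$ be a uniformly random subset. There are at most $2^{m(k+1)}$ cosets of size $2^k$. Each has at least three quarters of its points in $\mathcal S$ with probability at most $e^{-2^k/8}$.

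For large $m$, we can thus choose $|\mathcal S|\ge q/3$ so that this happens for no coset of size at least $m^2$. Let the channel deliver inputs in $\mathcal S$ perfectly and erase all others. Then $\mathcal S$ is a zero-error code of size at least $2^m/3$ and doubling at most $\log3$. Every shifted group code with error at most $1/5$ has fewer than $m^2$ words.

## Appendix

### A. Proof of Lemma 2

All implied constants depend only on $q$. Let $Q$ be the law of $Z$, and write the joint law of $(X,Z)$ as $P(x)Q(z)(1+e(x,z))$. Then $e=O(\beta)$, and
$$\sum_xP(x)e(x,z)=\sum_zQ(z)e(x,z)=0.$$
For $w\in G$, define
$$f_w(x)=q\beta^{-1/4}e(x,w),\qquad \psi_w(z)=\beta^{1/4}\big(\mathbb 1_{\{z=w\}}-Q(w)\big).$$
These functions have mean zero under $P$ and $Q$, respectively. They also satisfy $q^{-1}\sum_wf_w(x)\psi_w(z)=e(x,z)$.

For $a=(w,s)\in G\times\{\pm1\}$ and $z=x\pm x'$, put
$$T(a|x,x')=\frac{(1+sf_w(x))(1+s\psi_w(z))}{2q\,(1+e(x,z))}.$$
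For small $\beta$ this is a channel. The resulting joint law of $(A,X,Z)$ is
$$\frac1{2q}\cdot P(x)(1+sf_w(x))\cdot Q(z)(1+s\psi_w(z)).$$
Thus $A$ is uniform, and (i) holds.

Write $2qT(a|x,x')=1+\phi_a(x,x')$. Then $\sum_a\phi_a=0$, and
$$\phi_a(x,x')=s\psi_w(x\pm x')+O(\beta^{3/4}).\tag{17}$$
For small $\beta_0$ we have $|\phi_a|\le\sigma^2/q^2$. Given outcomes $(y,u)$ and $(y',u')$ of (10), output $a$ with probability
$$\frac1{2q}\big(1+uu'q^2\sigma^{-2}\phi_a(y,y')\big).$$
On input $x$, we have $\mathbb E[u\,\mathbb 1_{\{y=y_0\}}]=(\sigma/q)\mathbb 1_{\{y_0=x\}}$. The procedure therefore realizes $T$, which proves (ii).

For (iii), put $m=\mu-P$ and $m'=\mu'-P'$, and let $*$ denote convolution with the chosen sign. Convolving $m$ or $m'$ with $U$ gives zero. Hence
$$\mu*\mu'-P*P'=m*m'+m*(P'-U)+(P-U)*m'.$$
Let $\nu=T(\mu\otimes\mu')$. Since $T(P\otimes P')$ is uniform, (17) gives
$$|2q\nu(a)-1|=O\big(\beta^{1/4}\|m\|\|m'\|+\beta^{3/4}(\|m\|+\|m'\|)\big).$$
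Relative entropy is at most the $\chi^2$ divergence. By independence, $\mathbb E\|m\|^2\|m'\|^2\le v^2$. Squaring and taking expectations proves (iii). ∎

### B. Proof of Theorem 4

It suffices to treat $0<\delta\le1$. Let $(R,\delta)$ be achievable, and take a corresponding code of large length $n$. The constant $c$ depends only on $G$ and may change from line to line.

**Step 1: A nearby subgroup.** For $L\le G^n$, define
$$\partial(L)=\log|L|-H(X|[X]_L)\ge0.$$
Then $2d[X;U_L]=H([X]_L)+\partial(L)$. Also $d[X;X']\le2\Delta(X)$. Proposition 2 and (3) give a subgroup $L$ with
$$\partial(L)\le c\delta n,\qquad \log|L|\ge nR-c\delta n-o(n).$$
For every $K\le L$, the chain rule gives
$$\partial(L)-\partial(K)=\log[L:K]-H([X]_K\mid[X]_L)\ge0.\tag{18}$$

**Step 2: Making the letters nearly uniform.** Fix $\gamma>0$, and let $L_i$ be the projection of $L$ on coordinate $i$. If
$$\log|L_i|-H(X_i|[X]_L)>\gamma$$
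for some $i$, replace $L$ by $\{x\in L:x_i=0\}$. By (18), this decreases $\partial(L)$ by more than $\gamma$. It decreases $\log|L|$ by at most $\log q$. The process therefore stops with
$$\log|L|\ge nR-c(\delta+\delta/\gamma)n-o(n).\tag{19}$$

Let $Z$ be uniform on $\Gamma=\prod_iL_i$ and independent of $X$. Given $[X]_L$, the variable $X_i+Z_i$ is uniform on the coset of $L_i$ containing $X_i$. By Pinsker's and Jensen's inequalities, the laws of $X_i$ and $X_i+Z_i$ are within $\sqrt{2\gamma}$ in $\ell_1$ norm.

Combining this with (15) and (18), every $K\le L$ satisfies
$$\log|K|\le f(K)+\epsilon n,\qquad f(K)=\sum_i\mathbb E\,\ell_{K_i}(X_i+Z_i),\tag{20}$$
where $\epsilon=c(\delta+\sqrt\gamma)+o(1)$.

**Step 3: Constructing a group code.** Write $L\cong\bigoplus\mathbb Z_{p^s}^{k_{p,s}}$, put $t=\lceil\epsilon n/\log2\rceil$, and let
$$J=\bigoplus_{k_{p,s}>t}\mathbb Z_{p^s}^{\,k_{p,s}-t}.$$
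Then $\log|J|\ge\log|L|-ct$.

Suppose $J_\theta\ne0$, and set $K=\bigoplus_{k_{p,s}>t}p^{\theta_{p,s}}\mathbb Z_{p^s}^{k_{p,s}}\le L$. By (20),
$$\log|J_\theta|\le\log|K|-t\log2\le f(K).$$
Moreover, $\Gamma_\theta\supseteq\prod_iK_i$. Indeed, $K$ is generated by elements $p^{\theta_{p,s}}a$, where $a\in L$ has order $p^s$ and $J$ has a summand $\mathbb Z_{p^s}$. A generator of that summand can be mapped to $a_i$ in coordinate $i$ and to zero elsewhere.

Let $x(1),\dots,x(\Omega)$ be the codewords. Consider the channel with input group $\Gamma^\Omega$ that feeds the word
$$\big(x(1)+z_1,\dots,x(\Omega)+z_\Omega\big)$$
to $n\Omega$ uses of $\mathcal N$. Its information for the subgroup $(\prod_iK_i)^\Omega$ is $\Omega f(K)$. Proposition 1, with message group $J^\Omega$, shows that its group capacity is at least $\Omega\log|J|$. (If $J=0$, this is trivial.)

Shifted group codes for this channel are shifted group codes over $G$. Hence $C_G\ge n^{-1}\log|J|$. Letting $n\to\infty$ and using (19),
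$$C_G\ge R-c\big(\delta+\delta/\gamma+\sqrt\gamma\big).$$
Taking $\gamma=\delta^{2/3}$ proves the first assertion.

For a covariant channel, each $\ell_{K_i}$ is constant. Then (20) holds with $\epsilon=c\delta+o(1)$ without any replacement of $L$, and Step 3 gives $C_G\ge R-c\delta$. ∎
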